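# Optimal Price Regulation with Many Ceilings and Low-Rank Tax Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that taxes prices above a ceiling must anticipate how the producer and the customers will react. Grigoriev, van Loon and Uetz modelled this as a three-level program, and gave a polynomial time algorithm for a constant number of items and a constant number of regulations. We allow both numbers to be unbounded. Instead we bound the number of linear forms through which the prices enter, the number of classes of regulations, where all ceilings on one price index may form one class, and the rank $\rho$ of the tax bases within a class. The data are semialgebraic, and welfare may depend on the parameters of grouped ceilings only through the prices and the total tax. The crucial fact is that $\rho(\rho+1)/2+1$ positive tax rates per class always suffice. Unless P = NP, none of the three bounds can be dropped. We also consider nonnegative linear price indices and welfare that depends only on prices and purchases. If the government can levy a flat fine on each item price, then the problem on a finite price list is polynomially solvable without any of the three bounds.

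**Keywords:** Pricing problems, three-level programs, price ceilings, sparse policies, computational complexity.

## 1 Introduction

The European ceilings on roaming tariffs are a familiar example of price regulation. Prompted by them, Grigoriev, van Loon and Uetz [6] asked how a government should set ceilings, and how heavily it should tax their violation. Their algorithm requires a constant number of regulations. However, even a market with two prices offers many possible regulations. A tax can have several brackets, and it can be levied on all sales, on the sales to one group of customers, or on a weighted combination of groups.

We study the problem in which the list of available regulations is arbitrarily long. We identify parameters that make it tractable, and we show that each of them is needed.

### 1.1 Model

We use the model of [6]. There are $m$ items and $n$ customers. At prices $p$, the contract of customer $j$ costs
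$$p(j)=d_{j0}+d_{j1}p_1+\dots+d_{jm}p_m .$$
She accepts, written $w_j(p)=1$, if and only if an affine function $f_j^{\rm C}(p)$ is nonnegative, and otherwise $w_j(p)=0$. The standard choice is $f_j^{\rm C}(p)=b_j-p(j)$, where $b_j$ is her valuation. The producer chooses $p$ from a nonempty set $P\subseteq\mathbb R^m_+$.

Each regulation $r\in R$ has a violation function $g_r(p,\alpha_r)$ and a *tax base* $B_r(p)=\bar g_r(w(p))$. A *policy* $x$ assigns to each regulation a parameter $\alpha_r\ge0$ and a rate $\tau_r\ge0$. The tax and the producer's net profit are
$$T_x(p)=\sum_{r\in R}\tau_r\,B_r(p)\,g_r(p,\alpha_r)^+,\qquad u_x(p)=f^{\rm P}(p,w(p))-T_x(p).$$
Let $\mathrm{BR}(x)$ be the set of *best responses*, that is, the maximizers of $u_x$ on $P$. The government has objective $f^{\rm G}$. Under optimistic tie-breaking, as in [6], a policy $x$ *achieves* the value $z$ if $f^{\rm G}\ge z$ at some best response. Under pessimistic tie-breaking, we require that $\mathrm{BR}(x)\ne\emptyset$ and $f^{\rm G}\ge z$ at every best response. All our theorems hold under both rules.

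To *solve* this three-level program, called 3LP, means to compute the supremum $z^*$ of the achievable values, and a policy that achieves $z^*$ if there is one. For a given rational $z<z^*$, we also ask for a policy that achieves $z$. Finite outputs are real algebraic numbers.

**Definition 1.** *Regulation $r$ is a* ceiling *with* index *$h_r$ if $g_r(p,\alpha_r)=h_r(p)-\alpha_r$ and $B_r\ge0$ on $P$. The* rank *of a set of regulations is the dimension of the span of their bases, viewed as functions on $P$. An instance comes with a partition of $R$ into $s$* classes. *A class is either a set of ceilings with a common index, or a single* special *regulation of arbitrary form. We write $\rho$ for the largest rank of a class.*

The objective $f^{\rm G}$ may depend on $p$, on $w$, on the total tax paid, and on the parameters and rates of the special regulations.

**Definition 2.** *An instance has* price dimension *$\ell$ if it comes with a rational $\ell\times m$ matrix $A$ such that all functions above depend on $p$ only through $y=Ap$.*

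One can always take $A=I$ and declare every regulation special. Then $\ell=m$, $s=|R|$ and $\rho\le1$.

An algorithm needs an encoding of the functions, which [6] leaves open. We call a set *explicit* if it is given by a Boolean combination of polynomial inequalities with rational coefficients and degrees written in unary. A function is explicit if its graph is. We regard all functions as functions of $y$, and assume the following.

- The set $AP$ and the functions $g_r$ are explicit.
- Given $w$, one can compute in polynomial time the rational numbers $\bar g_r(w)$, and explicit descriptions of $f^{\rm P}$ and $f^{\rm G}$ in their other arguments.

This covers rational tables on a finite set $P$. For fixed $\ell$ it also covers $P=\mathbb R^m_+$, since $AP$ is then the union of the cones spanned by at most $\ell$ linearly independent columns of $A$. Logarithmic welfare is treated in Section 3.1.

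The closest earlier result is Theorem 2 of [6], which builds on the pricing algorithm of [5]. It gives polynomial time if $m$ and $|R|$ are constant, $f^{\rm G}$ is monotone in the prices, and each $g_r$ is linear in $\alpha_r$. Its proof restricts prices to the set $V$ of vertices defined by the hyperplanes $f_j^{\rm C}=0$ and $p_k=0$, so it treats the case $P=V$.

This restriction can change the answer. Take one item, one customer with demand 1 and valuation 2, and one ceiling with index $p$ and base $w$. Let $f^{\rm P}=(p-1)w$ and $f^{\rm G}=(2-p)w$. On $P=\mathbb R_+$, prices below 1 lose money and prices above 2 yield zero. Hence the optimistic optimum is 1, achieved by $(\alpha,\tau)=(1,3)$ at $p=1$. On $V=\{0,2\}$, the same policy achieves 2. Thus the vertex property in Theorem 1 of [6] fails in the presence of taxes. Our main theorem covers both choices of $P$.

Recent results on bilevel programs with few variables or constraints [2, 10] concern a linear program at the lower level, whereas our producer has a discontinuous objective. Wei and Zou [11] derive optimal combinations of price caps and taxes for a single product with private costs, which is a different question from the algorithmic one here.

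### 1.2 Our results

Our main result is that 3LP is solvable in polynomial time for constant $\ell$, $s$ and $\rho$, with arbitrary $m$ and $|R|$ (Theorem 1). Under the encoding above, this contains Theorem 2 of [6]. It needs neither monotonicity of $f^{\rm G}$ nor a restriction to vertices. Once the number of variables is constant, the algorithm is standard quantifier elimination. The new ingredient is Lemma 3, which reduces the number of variables without loss of welfare.

Section 3 contains two further algorithms. For constant $\ell$, $s$ and $\rho$, the logarithmic welfare of [6] can be maximized up to an additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 2). Next, suppose that all regulations are ceilings on nonnegative linear indices, welfare depends only on $p$ and $w$, and a flat fine is available for each item. Then constant $m$ and a constant rank of $R$ suffice, and on a finite price list no bound is needed at all (Theorem 3).

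In Section 4 we show that Theorem 1 fails without any one of its three bounds, unless P = NP. For $\ell$ this is known. We prove NP-hardness for $m=s=1$ (Theorem 4), and for $m=5$, $\rho=1$ (Theorem 5).

## 2 Parameter and Tax Level Optimization for Many Regulations

The main idea is to replace a policy by one that taxes every price vector at least as much, but taxes the producer's current choice exactly as before. We show that this can be done with few positive rates. We then enumerate the possible sets of regulations with a positive rate.

### 2.1 Sparse Policies

**Lemma 1.** *Let $p^*\in\mathrm{BR}(x)$, and suppose that $T_{x'}-T_x$ attains its minimum over $P$ at $p^*$. Then $p^*\in\mathrm{BR}(x')\subseteq\mathrm{BR}(x)$, and $T_{x'}-T_x$ is constant on $\mathrm{BR}(x')$.*

*Proof.* We have $u_{x'}=u_x+(T_x-T_{x'})$, and $p^*$ maximizes both summands. Hence the maximizers of $u_{x'}$ are exactly the common maximizers of the two summands. ∎

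The next lemma is the familiar convexity of $(h-\alpha)^+$ in the threshold $\alpha$.

**Lemma 2.** *Let $h:P\to\mathbb R$, $p^*\in P$ and $t=h(p^*)^+$. For every $\alpha\ge0$ there is a $\theta\in[0,1]$ such that*
$$(h(p)-\alpha)^+\le\theta\,h(p)^++(h(p)-t)^+\qquad\forall\,p\in P,$$
*with equality at $p^*$.*

*Proof.* If $\alpha\ge t$, take $\theta=0$. Both sides then vanish at $p^*$. Otherwise $t=h(p^*)>0$, and we take $\theta=1-\alpha/t$. Then $h-\alpha=\theta h+(1-\theta)(h-t)$, which gives the inequality. At $p^*$ both sides equal $t-\alpha$. ∎

So one ceiling can be replaced by two, with thresholds $0$ and $t$. The difficulty is that each regulation has only one threshold. We therefore have to find disjoint sets of regulations for the two roles.

We use Carathéodory's theorem [9]: a nonnegative combination of vectors in a space of dimension $\rho$ is a nonnegative combination of at most $\rho$ of them. Define
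$$\sigma(\rho)=\rho(\rho+1)/2+1 .$$
Note that $\sigma(\rho)=\rho+\sigma(\rho-1)$, and that $\sigma(\rho)-2\rho=(\rho-1)(\rho-2)/2\ge0$ for every integer $\rho$.

**Lemma 3.** *Let $C$ be a set of ceilings with common index $h$ and rank at most $\rho$, and let $p^*\in P$. Let $T$ be the tax that $C$ levies under some policy. Then there is a policy on $C$ with at most $\sigma(\rho)$ positive rates whose tax $T'$ satisfies $T'\ge T$ on $P$ and $T'(p^*)=T(p^*)$.*

*Proof.* We use induction on $\rho$. If $\rho=0$, all bases vanish, and we set all rates to zero.

Let $\rho\ge1$ and $t=h(p^*)^+$. Apply Lemma 2 to each $\alpha_r$, multiply by $\tau_rB_r(p)\ge0$, and sum over $C$. This gives
$$T(p)\le h(p)^+F(p)+(h(p)-t)^+G(p)\qquad\forall\,p\in P,\tag{1}$$
with equality at $p^*$, where
$$F=\sum_{r\in C}\theta_r\tau_rB_r,\qquad G=\sum_{r\in C}\tau_rB_r .$$
By Carathéodory's theorem, $F=\sum_{r\in S}\lambda_rB_r$ for some $S\subseteq C$ with $|S|\le\rho$ and some $\lambda\ge0$.

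*Case 1: $C\setminus S$ has the same rank as $C$.* Choose $H\subseteq C\setminus S$ with $|H|\le\rho$ whose bases span all bases of $C$. Write $G=\sum_{r\in H}\gamma_rB_r$. The coefficients may be negative, but the bases are nonnegative, so $G\le\sum_{r\in H}\gamma_r^+B_r$.

Give each $r\in S$ threshold $0$ and rate $\lambda_r$. Give each $r\in H$ threshold $t$ and rate $\gamma_r^+$. Set all other rates to zero. Then
$$T'(p)=h(p)^+F(p)+(h(p)-t)^+\sum_{r\in H}\gamma_r^+B_r(p).$$
By (1) we have $T'\ge T$. Equality holds at $p^*$, because $(h(p^*)-t)^+=0$. At most $2\rho\le\sigma(\rho)$ rates are positive.

*Case 2: $C\setminus S$ has smaller rank than $C$.* Keep the original thresholds and rates on $S$. Apply the induction hypothesis to $C\setminus S$, which has rank at most $\rho-1$, with its original thresholds and rates. The resulting tax has the required properties, and at most $\rho+\sigma(\rho-1)=\sigma(\rho)$ rates are positive. ∎

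Now let $x$ achieve $z$. Choose $p^*\in\mathrm{BR}(x)$ at which $f^{\rm G}\ge z$. Apply Lemma 3 to every class of ceilings, and leave the special regulations unchanged. The resulting policy $x'$ satisfies $T_{x'}\ge T_x$, with equality at $p^*$.

By Lemma 1, $p^*\in\mathrm{BR}(x')\subseteq\mathrm{BR}(x)$, and the two taxes agree on $\mathrm{BR}(x')$. So $f^{\rm G}$ has the same value under $x$ and $x'$ at every point of $\mathrm{BR}(x')$. Hence $x'$ achieves $z$ under either tie-breaking rule, and it has at most $s\,\sigma(\rho)$ positive rates.

### 2.2 Enumeration of Policies

We use the following classical result [3, 1]. Fix the total number of variables. Then a first-order formula over the reals, with rational coefficients and unary degrees, can be converted into an equivalent quantifier-free formula in polynomial time. In polynomial time one can also decide whether it is satisfiable, and if so compute a satisfying point with real algebraic coordinates.

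**Lemma 4.** *Fix $\ell$ and $b$. Suppose that there are at most $b$ special regulations, and that every achievable value is achieved by a policy with at most $b$ positive rates. Then 3LP can be solved in polynomial time.*

*Proof.* The hyperplanes $f_j^{\rm C}=0$ divide $\mathbb R^\ell$ into polynomially many relatively open faces. These can be listed in polynomial time, by inserting the hyperplanes one at a time and testing sign patterns by linear programming. The vector $w$ is constant on each face. Taking a disjunction over the faces, we obtain explicit descriptions of the bases, and of $f^{\rm P}$ and $f^{\rm G}$ with $w$ replaced by $w(y)$.

Enumerate the sets $Q\subseteq R$ that consist of all special regulations and at most $b$ others. There are polynomially many. For each $Q$, set the rates outside $Q$ to zero, so that a policy $x$ is described by at most $4b$ real variables. Define
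$$\mathrm{Best}_Q(x,y):\qquad x\ge0\ \wedge\ y\in AP\ \wedge\ \forall y'\in AP\ \big(u_x(y)\ge u_x(y')\big).$$
In the optimistic case, let
$$\Phi_Q(x,z):\qquad \exists y\,\big(\mathrm{Best}_Q(x,y)\wedge f^{\rm G}\ge z\big).$$
In the pessimistic case, let
$$\Phi_Q(x,z):\qquad \exists y\ \mathrm{Best}_Q(x,y)\ \wedge\ \forall y\,\big(\mathrm{Best}_Q(x,y)\Rightarrow f^{\rm G}\ge z\big).$$
Each function value is represented by an auxiliary variable, constrained by the graph of the function. Thus $\Phi_Q$ has polynomial size and $O(\ell+b)$ variables, and it states that $x$ achieves $z$.

Eliminate the quantifiers from each formula $\exists x\,\Phi_Q(x,z)$, and let $\Psi(z)$ be the disjunction of the results. By assumption, $\Psi$ defines the set of all achievable values. This set is empty, the whole line, or a half-line bounded above, and $z^*$ can be computed from $\Psi$.

For a rational $z<z^*$, some $\Phi_Q(\cdot,z)$ is satisfiable, and a satisfying point is the required policy. To find a policy that achieves $z^*$, or to decide that there is none, test
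$$\Phi_Q(x,z)\wedge\forall z'\,(\Psi(z')\Rightarrow z'\le z)$$
for each $Q$. ∎

By Section 2.1, Lemma 4 applies with $b=s\,\sigma(\rho)$. This proves our main theorem.

**Theorem 1.** *In every instance of 3LP, every achievable value is achieved by a policy with at most $s\,(\rho(\rho+1)/2+1)$ positive rates. If $\ell$, $s$ and $\rho$ are constant, then 3LP, encoded as in Section 1.1, can be solved in polynomial time for arbitrary numbers of items, customers and regulations.*

## 3 Optimization of Price Ceilings

Consider a roaming market with $m$ item prices and $c$ groups of customers. Suppose that each regulation is a ceiling on one item price, and that its base is a nonnegative combination of the $mc$ quantities sold, by item and group. Then $s\le m$ and $\rho\le mc$, however many brackets and weightings are available. We first treat the welfare function that [6] uses for this market. We then turn to ceilings on many different indices.

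### 3.1 Logarithmic Welfare

Let demands, fees, valuations and contract costs $c(j)$ be nonnegative, and let $f_j^{\rm C}=b_j-p(j)$. The welfare function of [6] is
$$f^{\rm G}=\sum_j\big(\ln(1+b_j-p(j))+p(j)-c(j)\big)\,w_j .\tag{2}$$
It is bounded but not semialgebraic. For an accepting customer, the argument $t$ of the logarithm lies in $[1,1+b_j]$. For $2^i\le t<2^{i+1}$ we have
$$\ln t=(i+1)\ln2-\sum_{\nu\ge1}\frac{(1-t/2^{i+1})^\nu}{\nu},\qquad 0<1-t/2^{i+1}\le\tfrac12 .$$
Let $0<\varepsilon<1$. Truncate the series after $O(\log(2n/\varepsilon))$ terms and round the constant, so that the error is at most $\varepsilon/(3n)$.

The breakpoints $1+b_j-p(j)=2^i$ add polynomially many hyperplanes in $\mathbb R^\ell$. On each face of the refined arrangement, the resulting objective $\tilde f^{\rm G}$ is a single polynomial. Hence $\tilde f^{\rm G}$ is explicit, and $|\tilde f^{\rm G}-f^{\rm G}|\le\varepsilon/3$. By Theorem 1 we find a policy within $\varepsilon/3$ of the supremum for $\tilde f^{\rm G}$. This policy is within $\varepsilon$ of the supremum for $f^{\rm G}$. We obtain the following.

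**Theorem 2.** *Let $\ell$, $s$ and $\rho$ be constant, and let the welfare be (2), with nonnegative data. If some policy has a best response, then a policy that achieves $z^*-\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

### 3.2 Price Regulation by Fine

In this subsection $A=I$, and $f^{\rm G}$ depends only on $p$ and $w$. Every regulation is a ceiling with index $a_r\cdot p$, where $a_r\in\mathbb Q^m_+$. The *fine* for item $k$ is the ceiling with index $p_k$ and constant base 1. Assume that $R$ contains all $m$ fines, and let $R'$ be the set of other regulations.

For $v\in P$, $\lambda\in\mathbb R_+^{R'}$ and $\mu\ge0$, consider the policy $x(v,\lambda,\mu)$ with tax
$$\sum_{r\in R'}\lambda_rB_r(p)\,a_r\cdot p+\mu\sum_{k=1}^m(p_k-v_k)^+ .\tag{3}$$
It sets the thresholds in $R'$ to zero and the thresholds of the fines to $v$.

**Lemma 5.** *For every policy $x$ and every $v\in\mathrm{BR}(x)$, there are $\lambda$ and $\mu$ such that $v\in\mathrm{BR}(x(v,\lambda,\mu))\subseteq\mathrm{BR}(x)$.*

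*Proof.* Let $r\in R'$. The base $B_r$ takes finitely many values, so it has a maximum $\hat B_r$. By Lemma 2 and $a_r\ge0$,
$$\tau_rB_r(p)(a_r\cdot p-\alpha_r)^+\le\theta_r\tau_rB_r(p)\,a_r\cdot p+\tau_r\hat B_r\|a_r\|_\infty\sum_k(p_k-v_k)^+ .$$
For the fine on item $k$, with threshold $\alpha$ and rate $\tau$, we have
$$\tau(p_k-\alpha)^+\le\tau(v_k-\alpha)^++\tau(p_k-v_k)^+ .$$
All these inequalities are equalities at $v$. Take $\lambda_r=\theta_r\tau_r$, and let $\mu$ be the sum of all the numbers $\tau_r\hat B_r\|a_r\|_\infty$ and the rates of all fines. Then the tax (3) minus $T_x$ is minimized at $v$, and Lemma 1 applies. ∎

Since $f^{\rm G}$ does not depend on the policy, it suffices to consider policies of the form (3). We use this in two ways.

First, suppose that $R'$ has rank $\rho'$. The functions $B_r(p)\,a_r\cdot p$ lie in a space of dimension at most $m\rho'$. By Carathéodory's theorem, at most $m\rho'$ of the $\lambda_r$ need to be positive. So Lemma 4 applies with $b=m(\rho'+1)$.

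Second, suppose that $P$ is a finite list. As in [6], we test each candidate $v\in P$ by a linear system. For fixed $v$, the tax (3) is linear in $(\lambda,\mu)$. Hence
$$u_{x(v,\lambda,\mu)}(v)\ge u_{x(v,\lambda,\mu)}(q)\quad\forall\,q\in P,\qquad\lambda\ge0,\ \mu\ge0\tag{4}$$
is a linear system. In the pessimistic case, we make the inequality strict for every $q$ with lower welfare than $v$. Either system can be solved in polynomial time, and any solution achieves the welfare of $v$.

Conversely, let $x$ achieve $z$. Choose $v\in\mathrm{BR}(x)$ with the highest welfare in the optimistic case, and with the lowest welfare in the pessimistic case. The welfare of $v$ is at least $z$, and Lemma 5 gives a solution of the system for $v$. Thus the best $v$ with a feasible system yields an optimal policy. We have shown:

**Theorem 3.** *Suppose that all regulations are ceilings on nonnegative linear indices, that $R$ contains the fine for every item, and that $f^{\rm G}$ depends only on $p$ and $w$. Then 3LP can be solved in polynomial time in each of the following cases.*

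*(a) The number $m$ and the rank of $R$ are constant, and the encoding is as in Section 1.1.*

*(b) The set $P$ is given as a finite list, with rational values of the objectives and bases. No bound on $m$, $|R|$, $s$ or $\rho$ is needed.*

For constant $m$, part (b) applies to the vertex set $V$ used in [6], with any number of regulations and arbitrary nonnegative bases.

## 4 Complexity Results

If $R=\emptyset$ and $f^{\rm G}=f^{\rm P}$, then 3LP contains profit-maximizing pricing for single-minded customers, which is NP-hard [7]. So the bound on $\ell$ is needed, as was observed for $m$ in [6]. For the other two bounds we consider the following problem.

**Problem 1.** *Given an instance in which $f^{\rm G}$ takes only the values 0 and 1, is the value 1 achievable?*

We reduce from Vertex Cover [8]. The input is a simple graph with vertices $1,\dots,N$ and $M\ge1$ edges, and a bound $1\le\kappa\le N$. There will be one ceiling for each vertex.

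In both reductions, a cover of size at most $\kappa$ gives a policy with a unique best response, at which $f^{\rm G}=1$. Conversely, any best response with $f^{\rm G}=1$ gives such a cover. Hence the tie-breaking rule is irrelevant.

### 4.1 Many Tax Bases

There is one item, the producer maximizes revenue, and all ceilings have index $p$. Put
$$\Delta=3N+\kappa+\tfrac12,\quad\eta=\frac1{20N},\quad D^*=\frac\Delta\eta,\quad\Omega=4D^*-\Delta,\quad L=\frac{6MD^*}\eta .$$

We divide the price axis into consecutive intervals, open on the left and closed on the right, except that the first one contains 0. On each interval the total demand $D$ and the bases $B_r$ are constant. The table lists the intervals from left to right.

| Interval | Right endpoint | Demand $D$ | Base $B_r$ |
|---|---|---|---|
| edge $e=1,\dots,M$ | $e\eta/M$ | see below | $D$ if $r$ is an end of $e$, else $D/L$ |
| edge $M$ again | $2-\eta$ | see below | $D$ if $r$ is an end of edge $M$, else $D/L$ |
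| lower vertex $i=1,\dots,N$ | $2-\eta+i\eta/N$ | see below | $2D$ if $r=i$, else $D/L$ |
| target | $4$ | $D^*$ | $1$ |
| upper vertex $i=1,\dots,N$ | $L^{2i+1}$ | $L^{-2i}$ | $D$ if $r=i$, else $D/L$ |
| exit | $\Omega L^{2N+2}$ | $L^{-2N-2}$ | $0$ |

Going left from the target, the demands are $L^2,L^4,L^6,\dots$. Beyond the exit interval, the demand and all bases are zero.

The demand strictly decreases from each interval to the next. Every base is nonincreasing, since $D/L\ge2D/L^2$, and since the bases are at least 1 to the left of the target and at most 1 to its right.

We realize these data with one customer per interval. Her demand is the drop of $D$ at the right endpoint $v$, and her valuation is $v$ times her demand. Her weight $e_{rj}\ge0$ in the base $\bar g_r(w)=\sum_je_{rj}w_j$ is the drop of $B_r$ at $v$.

Let $f^{\rm G}$ be the acceptance variable of the target's customer minus that of the preceding customer. It equals 1 on the target interval $(2,4]$, and 0 elsewhere. All numbers have polynomial encoding length.

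*From a cover to a policy.* Let $U$ be a cover with $|U|\le\kappa$. Set all rates to 1. Set $\alpha_r=0$ for $r\in U$, and $\alpha_r=1-\eta$ otherwise.

- On an edge interval, an end of the edge in $U$ taxes away the whole revenue $Dp$.
- On lower vertex interval $i$ we have $p-\alpha_i\ge1$, so the tax is at least $2D\ge Dp$.
- On upper vertex interval $i$, the net profit is at most $D\alpha_i\le1<\Omega$.
- On the exit interval and beyond, the net profit is at most $\Omega$.
- On the target interval, the net profit has slope $D^*-N>0$. At $p=4$ the tax is at most $3N+\kappa+\eta N<\Delta$, so the net profit exceeds $\Omega$.

Thus $p=4$ is the unique best response.

*From a policy to a cover.* Let $p^*\in(2,4]$ be a best response. Its net profit is at most $4D^*$. It is also at least $\Omega$, which the producer earns at the right endpoint of the exit interval. Hence
$$0\le\sum_r\tau_r(p^*-\alpha_r)^+\le\Delta-D^*(4-p^*)\le\Delta .\tag{5}$$
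In particular, $p^*\ge4-\eta$. Put $\zeta=(\Delta+4D^*)/L$, and note that $\zeta<\eta/M$.

Let $v\le2$ be the right endpoint of an interval, so that $D\ge L$ there. The net profit at $v$ is at most $4D^*$. By (5), the ceilings with base $D/L$ levy at most $D\Delta/L$ at $v$. Dividing by $D$, we get
$$\sum_{r:\,B_r\ge D}\frac{B_r}{D}\,\tau_r(v-\alpha_r)^+\ge v-\zeta .\tag{6}$$

For the first $M$ edge intervals we have $\zeta<v\le\eta$. So (6) shows that $U=\{r:\alpha_r<\eta\}$ is a vertex cover.

For lower vertex interval $i$, inequality (6) gives
$$\tau_i(2-\alpha_i)\ge1-\eta .\tag{7}$$
Hence $\alpha_i<2$ for all $i$. Thus $p^*-\alpha_i\ge1$, and (5) yields $\sum_r\tau_r\le\Delta$.

At the right endpoint of upper vertex interval $i$, the revenue is $L$, and the tax is at most $L\tau_i+\sum_r\tau_r\le L\tau_i+\Delta$. The net profit is at most $4D^*$, so
$$\tau_i\ge1-\zeta\ge1-\eta .\tag{8}$$

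By (7) and (8), every $r$ satisfies
$$\tau_r(p^*-\alpha_r)\ge\tau_r(2-\eta)+\tau_r(2-\alpha_r)\ge(1-\eta)(3-\eta)\ge3-4\eta .$$
For $r\in U$, the left side is at least $(1-\eta)(4-2\eta)\ge4-6\eta$. Now (5) gives $3N+|U|-6\eta N\le\Delta$. Therefore $|U|\le\kappa+0.8$, and so $|U|\le\kappa$.

The set $V$ consists of 0 and the right endpoints. It contains the price 4 and all prices with which we compared $p^*$. Hence the argument also applies to $P=V$.

**Theorem 4.** *Problem 1 is NP-hard for $m=s=1$, both for $P=\mathbb R_+$ and for $P=V$. This holds even if the producer maximizes revenue, all regulations are ceilings on the single price, and all bases are nonnegative linear functions of $w$.*

### 4.2 Many Price Indices

We now use one common base and many indices. The indices lie on the moment curve, and we single out vertices and edges by squared polynomials, as in the classical proof that cyclic polytopes are neighborly [4]. Put
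$$\Delta=\kappa+\tfrac12,\qquad\eta=\frac1{4N},\qquad Y=\frac{2\Delta}\eta .$$
There are five items, numbered $0,\dots,4$. Ceiling $r$ has index $h_r(p)=\sum_{k=0}^4r^kp_k$. For each vertex $i$ and each edge $ij$, define
$$\varphi_i(t)=Y-(Y+1)(t-i)^2,\qquad\varphi_{ij}(t)=-1-2\Delta(t-i)^2(t-j)^2 .$$

Let $\Gamma$ be 2 plus the largest absolute value of a coefficient of these polynomials, and let $p^*=(\Gamma,\dots,\Gamma)$. For each of the polynomials $\varphi$, let $p^\varphi$ be $p^*$ plus the coefficient vector of $\varphi$. Then $p^\varphi>0$ and
$$h_r(p^\varphi)=h_r(p^*)+\varphi(r).$$

The set $P$ consists of $0$, $p^*$, the vertex points $p^{\varphi_i}$ and the edge points $p^{\varphi_{ij}}$. The producer's objective on these four kinds of points is $0$, $\Delta$, $Y^2$ and $2\Delta$, respectively.

Two customers each demand one unit of item 0, with valuations $\Gamma$ and $\Gamma-1$. Since $\varphi(0)\le-1$ for each of the polynomials, the first always accepts, and the second declines only at $p^*$. The common base is $w_1+(Y-1)w_2$, which equals 1 at $p^*$ and $Y$ elsewhere. Let $f^{\rm G}=1-w_2$. Note that $u_x(0)=0$ under every policy.

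*From a cover to a policy.* Let $U$ be a cover with $|U|\le\kappa$. Set all rates to 1. Set $\alpha_r=h_r(p^*)-1-\eta$ for $r\in U$, and $\alpha_r=h_r(p^*)$ otherwise. These thresholds are nonnegative.

The net profit at $p^*$ is at least $\Delta-\kappa(1+\eta)\ge1/4$. The tax is at least $Y^2$ at each vertex point, and at least $Y\eta=2\Delta$ at each edge point. So $p^*$ is the unique best response.

*From a policy to a cover.* Let $p^*$ be a best response, and put $\lambda_r=\tau_r(h_r(p^*)-\alpha_r)^+$. Comparison with the price 0 gives $\sum_r\lambda_r\le\Delta$. Moreover, no net profit exceeds $\Delta$. For each of the polynomials $\varphi$,
$$T_x(p^\varphi)\le Y\sum_r\big(\lambda_r+\tau_r\varphi(r)\big)^+ .\tag{9}$$

Since $\varphi_i(i)=Y$ and $\varphi_i(r)<0$ for $r\ne i$, vertex point $i$ gives $Y^2-Y(\Delta+\tau_iY)\le\Delta$. Hence $\tau_i\ge1-2\Delta/Y=1-\eta$ for all $i$.

At edge point $ij$ the tax must be positive, so some term in (9) is positive. For $r\notin\{i,j\}$, the term is at most $(\Delta-2\Delta\tau_r)^+=0$. Hence some $r\in\{i,j\}$ has $\lambda_r>\tau_r\ge1-\eta$.

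Thus $U=\{r:\lambda_r>1-\eta\}$ is a vertex cover. From $(1-\eta)|U|\le\Delta$ we get $|U|\le\kappa+\frac12+\frac14$, and so $|U|\le\kappa$.

To pass to $P=\mathbb R^5_+$, set $f^{\rm P}=-1$ at all other prices. None of them can be a best response.

**Theorem 5.** *Problem 1 is NP-hard for $m=5$, even if all regulations are ceilings on nonnegative linear indices and share one base, so that $\rho=1$. This holds both for a finite list $P$ and for $P=\mathbb R^5_+$, with the producer's objective given by a table and a default value.*

## 5 Conclusion

The three-level program remains tractable with many items and many regulations, as long as the price dimension, the number of classes and the rank of each class are bounded. Without any one of these bounds it is NP-hard. The hard instances on finite price lists in Theorems 4 and 5 become easy once one flat fine per item is added, by Theorem 3(b). Adding these fines cannot lower the achievable welfare.

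Two questions remain. We do not know whether the quadratic bound in Lemma 3 can be made linear, nor whether Theorem 3(a) holds without its rank assumption.
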